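# Risk constrained regret minimization for multi-armed bandits without tail assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic multi-armed bandits in which the best arm minimizes the mean loss subject to a risk constraint. The known logarithmic regret guarantees for this problem assume a parametric model or known tail bounds. We ask whether the constraint can take the place of these assumptions, so that the arms may be arbitrary distributions with a finite mean. For a broad class of convex constraints, we show that logarithmic regret is attainable on every instance if and only if the constraint excludes *lotteries*: gains that are arbitrarily rare, yet shift the mean by a fixed amount. The variance passes this test, while mean absolute deviation, semivariance and CVaR fail it. For translation invariant constraints and for CVaR, we also answer the question arm by arm. Infeasible arms always need only logarithmically many pulls. For a feasible suboptimal arm, logarithmically many suffice when its gap is above an explicit threshold, and do not suffice below it. Our upper bounds come from an empirical likelihood algorithm, which attains the optimal leading constant for each of the four constraints named above.

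**Keywords:** Constrained bandits · regret minimization · heavy tails · convex order

## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem, a learner repeatedly samples one of several unknown distributions, called arms, and tries to sample the non-optimal ones rarely. Kagrecha, Nair and Jagannathan (2020) define the optimal arm through a constrained optimization, a leading example being the arm with the best mean among those whose risk is at most $\tau$. Their algorithm, Con-LCB, pulls each non-optimal arm $O(\log T)$ times in $T$ rounds. It assumes that the mean and the risk have estimators that concentrate at known rates.

Without a constraint, some such assumption is unavoidable. An arm that looks poor may hide a huge gain of tiny probability, and this rules out logarithmic regret even for bounded arms with an unknown bound (Ashutosh et al. 2021). With a constraint, however, the hidden gain matters only if the arm remains feasible. It is therefore natural to ask: *when can the risk constraint replace the concentration assumption?*

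We answer this question over the class of all distributions with a finite mean. The deciding quantity is the *lottery allowance* $\lambda(F)$ of a feasible distribution $F$. It is the largest improvement in the mean that can be hidden in an event of vanishing probability without violating the constraint. Our main results are the following.

- Logarithmic regret is attainable on every instance exactly when the constraint passes a test involving only two-point distributions (Theorem 5).
- For the standard dispersion measures and for Conditional Value at Risk (CVaR), we find the optimal leading constant for every arm of every instance. It is finite exactly when the arm is infeasible or its suboptimality gap exceeds its allowance (Corollary 1).
- Under the constraint "variance at most $\tau$", a feasible arm with gap $\Delta$ needs at most $(2\tau/\Delta^2+1/3+o(1))\log T$ pulls. This holds even if other arms have infinite variance. For comparison, the optimal constant for unconstrained Gaussian arms of known variance $\tau$ is $2\tau/\Delta^2$.

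Section 2 sets up the problem, and Section 3 gives the algorithm and its guarantees. Lower bounds appear in Section 4, multiple constraints in Section 5, and examples in Section 6. The proofs are in the appendices.

**Related literature:** Later work on constrained regret minimization treats Gaussian arms under a CVaR constraint (Chang et al. 2020) and bounded arms (Chen et al. 2022). For unconstrained heavy-tailed bandits, Bubeck et al. (2013) obtain logarithmic regret from a known moment bound, and Agrawal et al. (2021) obtain the optimal constant.

The closest result is that of Baudry et al. (2023), who attain the optimal constant when *every* arm obeys a known centered moment bound. Their setting corresponds to a moment constraint together with a promise that all arms are feasible. We attain their constant without the promise. We also treat infeasible arms and instances, constraints that are not moment conditions, and constraints that give no uniform control of the tails.

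Recent unconstrained results cover more general classes of distributions (Panda and Agrawal 2026; arXiv:2612.15875), risk objectives with sub-Gaussian arms (Chang 2026), and scale-free empirical likelihood (Gupta et al. 2026). By the impossibility result above, no unconstrained algorithm has logarithmic regret on our class.

The form of our index is due to Burnetas and Katehakis (1996); see Honda and Takemura (2010) and Cappé et al. (2013) for the nonparametric theory. Lottery perturbations go back to Bahadur and Savage (1956). Other borrowed tools are credited where they are used.

## 2 Problem formulation

Let $\mathcal P$ be the set of all laws on $\mathbb R$ with a finite mean, and write $\mu(F)$ for the mean of $F$. There are $K\ge2$ arms and a horizon $T\ge K$. Pulling arm $k$ yields an independent *loss* with unknown law $\nu(k)\in\mathcal P$. The objective is $g_0=\mu$. The learner knows a constraint attribute $g_1:\mathcal P\to(-\infty,\infty]$ and a threshold $\tau>0$. A law $F$ is *feasible* if $g_1(F)\le\tau$.

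Optimality is defined as in Kagrecha et al. (2020). An instance is feasible if it has a feasible arm. Its optimal arms are then the feasible arms of least mean $g_0^*$, and we set $\Delta(k)=\mu(\nu(k))-g_0^*$. In an infeasible instance, the optimal arms are those of least risk $g_1^*$.

**Consistency and regret:** Let $N_k(T)$ count the pulls of arm $k$. A policy is *consistent* if $\mathbb E[N_k(T)]=o(T^a)$ for all $a>0$, for every non-optimal arm of every instance in $\mathcal P^K$. It has *logarithmic regret* if all these expectations are $O(\log T)$. We count pulls, rather than weighting them by gaps, because an arm may have infinite risk.

**Constraint attributes:** Write $G\preceq F$ if $\int\phi\,dG\le\int\phi\,dF$ for all convex $\phi:\mathbb R\to\mathbb R$. This is the *convex order*, and it implies $\mu(G)=\mu(F)$. We apply functions of laws to random variables in the usual way. A *dispersion measure* is a map $\rho:\mathcal P\to[0,\infty]$, not identically zero, such that:

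- (D1) $\rho(0)=0$, and $\rho(X+b)=\rho(X)$ for constants $b$.
- (D2) $\rho(tX+(1-t)Y)\le t\rho(X)+(1-t)\rho(Y)$ for $t\in(0,1)$.
- (D3) $\rho(X)\le\liminf\rho(X_j)$ whenever $X_j\to X$ in $L^1$.
- (D4) $\rho(G)\le\rho(F)$ whenever $G\preceq F$.

These axioms adapt the deviation measures of Rockafellar et al. (2006). In Sections 2–4 we take
$$g_1=\kappa\mu+\rho,\qquad\kappa\ge0.$$
The case $\kappa=0$ includes the variance, the semivariance, the mean absolute deviation and Gini's mean difference. The case $\kappa=1$ includes the entropic risk and, for $q\in(0,1)$,
$$\mathrm{CVaR}_q(X)=\min_{t\in\mathbb R}\{t+\mathbb E(X-t)_+/q\}.\tag{1}$$

**Lotteries:** For $F\in\mathcal P$, $p\in(0,1)$ and $c\in\mathbb R$, define
$$F^{p,c}=(1-p)F+p\,\delta_{\mu(F)-c/p}.$$
This law has mean $\mu(F)-c$. For any law $F'$,
$$\mathrm{KL}(F',F^{p,c})\le\mathrm{KL}(F',F)-\log(1-p).\tag{2}$$
Jensen's inequality gives
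$$F^{p,0}\preceq F,\qquad\delta_{\mu(F)}^{p,c}\preceq F^{p,c}.\tag{3}$$
The *lottery allowance* of a feasible law is
$$\lambda(F)=\sup\{c\ge0:\ F^{p,c}\text{ is feasible for all }p\in(0,1)\}.$$
We call the constraint *lottery averse* if
$$\sup_p\rho(\delta_0^{p,c})=\infty\quad\text{for every }c>0.$$
By (3), all allowances are then zero.

**Information gaps:** For $\varepsilon\in\mathbb R$, let
$$B_\varepsilon=\begin{cases}\{G\in\mathcal P:\ g_1(G)\le\tau,\ \mu(G)\le g_0^*+\varepsilon\}&\text{for a feasible instance,}\\ \{G\in\mathcal P:\ g_1(G)\le g_1^*+\varepsilon\}&\text{for an infeasible instance.}\end{cases}$$
Thus arm $k$ is optimal exactly when $\nu(k)\in B_0$.

For $\alpha\in(0,1)$, let $D_\alpha(F,G)=\frac1{\alpha-1}\log\int(dF)^\alpha(dG)^{1-\alpha}$ be the Rényi divergence. It is nondecreasing in $\alpha$, tends to $\mathrm{KL}(F,G)$ as $\alpha\uparrow1$, and is weakly lower semicontinuous on any Polish space (van Erven and Harremoës 2014). Also $D_{1/2}(F,G)\ge\int(\sqrt{dF}-\sqrt{dG})^2$, so $D_{1/2}\to0$ forces convergence in total variation.

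For a non-optimal arm $k$, define
$$J_\alpha(k)=\sup_{\varepsilon>0}\inf_{G\in B_\varepsilon}D_\alpha(\nu(k),G),\qquad I(k)=\inf_{G\in B_0}\mathrm{KL}(\nu(k),G),$$
$$\eta(k)=\inf_{\varepsilon<0}\inf_{G\in B_\varepsilon}\mathrm{KL}(\nu(k),G).$$
Then $J_\alpha(k)\le I(k)\le\eta(k)$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

## 3 Regret minimization without tail assumptions

Our algorithm, *constrained empirical likelihood* (Con-EL), keeps the optimistic structure of Con-LCB and replaces its confidence bounds. Let $\hat F_{k,n}$ be the empirical law of the first $n$ samples of arm $k$, and put
$$b(n,T)=\Big(\sqrt{4\log n+6}+\sqrt{\log(T(n+1)^3)}\Big)^2,$$
$$\mathcal U_k(n)=\{G\in\mathcal P:\ n\,\mathrm{KL}(\hat F_{k,n},G)\le b(n,T)\}.$$

> **Algorithm 1: Con-EL**
>
> 1. Play each arm once, and set `feasibility_flag = true`.
> 2. For $t=K+1,\dots,T$, let $\mathcal U_k=\mathcal U_k(N_k(t-1))$, and let $\hat{\mathcal K}_t$ be the set of arms for which $\mathcal U_k$ contains a feasible law.
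>    - If $\hat{\mathcal K}_t\ne\emptyset$, play an arm in $\hat{\mathcal K}_t$ minimizing $L_0(k)=\inf\{\mu(G):G\in\mathcal U_k,\ g_1(G)\le\tau\}$.
>    - Otherwise, set `feasibility_flag = false` and play an arm minimizing $L_1(k)=\inf\{g_1(G):G\in\mathcal U_k\}$.

By (D4), all mass outside the sample can be merged into one atom, so these optimizations are finite dimensional.

When $\nu(k)$ has no atoms, $\mathcal U_k(n)$ never contains it. We show instead that $\mathcal U_k(n)$ very probably contains some $G\preceq\nu(k)$. Such a law has the same mean and no greater risk, which is all that optimism requires.

**Theorem 1.** *Under Con-EL, every non-optimal arm $k$ of every instance satisfies*
$$\mathbb E[N_k(T)]\le\frac{31\log(3T)}{J_{1/2}(k)}+4,\qquad\limsup_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\le\frac1{\sup_{\alpha<1}J_\alpha(k)}.$$
*On a feasible instance, the flag is wrong with probability at most $1/T$. On an infeasible instance,*
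$$\limsup_{T\to\infty}\frac1T\log\Pr(\text{the flag is wrong})\le-\frac hK,\qquad h=\min_k\inf_{G\text{ feasible}}D_{1/2}(\nu(k),G).$$

The next result identifies the asymptotic constant and determines when it is finite.

**Theorem 2.** *Suppose that $\kappa=0$ or $g_1=\mathrm{CVaR}_q$, and let $k$ be a non-optimal arm.*

*(a) $\sup_{\alpha<1}J_\alpha(k)=I(k)$.*

*(b) If arm $k$ is infeasible, then $I(k)>0$. Moreover, $h>0$ on every infeasible instance.*

*(c) If arm $k$ is feasible, then $I(k)>0$ if and only if $\Delta(k)>\lambda(\nu(k))$.*

We note two consequences.

- For these constraints, tail assumptions are never needed to dismiss infeasible arms, to handle infeasible instances, or to set the flag.
- For the variance, Con-EL has logarithmic regret. Appendix A.8 shows that a feasible suboptimal arm satisfies
$$\mathbb E[N_k(T)]\le31\Big(1+\frac{4\tau}{\Delta^2(k)}\Big)\log(3T)+4,\qquad\limsup_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\le\frac{2\tau}{\Delta^2(k)}+\frac13.\tag{4}$$

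Theorem 1 says nothing about arms with $I(k)=0$. For these we add a slowly growing truncation, an idea taken from Ashutosh et al. (2021). Fix $M_T\to\infty$ with $M_T=T^{o(1)}$. If arm $k$ has $n$ samples, clip them to $[-M_T,M_T]$, and let $\tilde L(k)$ be their average minus $2M_T\sqrt{(\log T)/n}$. *Safeguarded Con-EL* uses $\max\{L_0(k),\tilde L(k)\}$ in place of $L_0(k)$.

**Theorem 3.** *Suppose that $\kappa=0$ or $g_1=\mathrm{CVaR}_q$. Safeguarded Con-EL is consistent and retains the flag guarantees of Theorem 1. Every non-optimal arm satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\le\frac1{I(k)},\qquad\mathbb E[N_k(T)]=O(M_T^2\log T).$$

## 4 Information theoretic lower bounds

We start from the general lower bound of Kagrecha et al. (2020, Appendix B.1). Applied to $\mathcal P$, it says that under any consistent policy, every non-optimal arm satisfies
$$\liminf_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\ge\frac1{\eta(k)}.\tag{5}$$

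Call $\rho$ *regular* if the following hold for all $p$ and $c$:

- $\rho(F^{p,0})<\rho(F)$ whenever $0<\rho(F)<\infty$;
- $\rho(F^{p,c})<\infty$ whenever $\rho(F)<\infty$.

The four dispersion measures named in Section 2 are regular (see Section 6).

**Theorem 4.** *Let $k$ be a non-optimal arm.*

*(a) If arm $k$ is feasible and $\Delta(k)<\lambda(\nu(k))$, then $\mathbb E[N_k(T)]/\log T\to\infty$ under every consistent policy.*

*(b) If $g_1$ is a regular dispersion measure or $\mathrm{CVaR}_q$, then $\eta(k)=I(k)$. For any other constraint and fixed $\nu(k)$, this equality fails for at most countably many values of $g_0^*$ or $g_1^*$.*

Combining Theorems 2–4 with (5) settles the problem for these constraints.

**Corollary 1.** *Let $g_1$ be a regular dispersion measure or $\mathrm{CVaR}_q$. For every non-optimal arm of every instance in $\mathcal P^K$, safeguarded Con-EL satisfies*
$$\lim_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}=\frac1{\eta(k)},$$
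*and no consistent policy does better. The limit is finite if and only if arm $k$ is infeasible or $\Delta(k)>\lambda(\nu(k))$.*

We can now answer the opening question for all constraints of the form $\kappa\mu+\rho$.

**Theorem 5.** *A policy with logarithmic regret on all of $\mathcal P^K$ exists if and only if the constraint is lottery averse. In that case, Con-EL is such a policy.*

The criterion does not depend on $\tau$, $\kappa$ or $K$. No monotone risk measure satisfies it, because monotonicity gives $g_1(\delta_0^{p,c})\le g_1(\delta_0)=0$, and hence $\rho(\delta_0^{p,c})\le\kappa c$. A constraint can therefore replace the tail assumptions only if it penalizes some large gains.

## 5 General framework with ranked constraints

Now let $g_0,\dots,g_m:\mathcal P\to(-\infty,\infty]$ be measurable attributes, each nondecreasing in the convex order. The constraints $g_i\le\tau_i$, for $1\le i\le m$, are listed in increasing order of importance.

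Following Kagrecha et al. (2020), let $i^*\in\{0,\dots,m\}$ be the least index such that some arm satisfies constraints $i^*+1,\dots,m$. Among such arms, the optimal ones attain the least value $v^*$ of $g_{i^*}$. Define the information gaps using
$$B_\varepsilon=\{G\in\mathcal P:\ g_j(G)\le\tau_j\text{ for }j>i^*,\ g_{i^*}(G)\le v^*+\varepsilon\}.$$

**Algorithm and performance guarantees:** In each round, let $\hat\imath$ be the least index such that some $\mathcal U_k$ contains a law satisfying constraints $\hat\imath+1,\dots,m$. Among the arms whose sets contain such laws, play one that minimizes the infimum of $g_{\hat\imath}$ over them. Set the flag to false if $\hat\imath>0$ in any round. For $m=1$ and $g_0=\mu$, this is Con-EL.

**Theorem 6.** *Theorem 1 holds for this algorithm. If $g_0=\mu$ and $g_1,\dots,g_m$ are dispersion measures with positive thresholds, then Theorem 2 also holds, where feasibility refers to all $m$ constraints.*

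In the latter case, one lottery averse constraint suffices for logarithmic regret, whatever its rank.

## 6 Examples

In Table 1, $X$ and $X'$ are independent with feasible law $F$ and mean $\mu$.

**Table 1.** Lottery allowances.

| Constraint attribute | $\lambda(F)$ | Logarithmic regret on all instances |
|---|---|---|
| $\mathbb E\lvert X-\mu\rvert^r$, $r>1$ | $0$ | yes |
| $\mu+a\sqrt{\operatorname{Var}X}$, $a>0$ | $0$ | yes |
| Mean absolute deviation $\mathbb E\lvert X-\mu\rvert$ | root $c\ge0$ of $2\mathbb E(X-\mu+c)_+=\tau$ | no |
| Semivariance $\mathbb E(X-\mu)_+^2$ | root $c\ge0$ of $\mathbb E(X-\mu+c)_+^2=\tau$ | no |
| Gini's mean difference $\mathbb E\lvert X-X'\rvert$ | $(\tau-g_1(F))/2$ | no |
| $\mathrm{CVaR}_q$ | $\infty$ | no |

To check the table, take $c>0$.

- The added atom contributes $p\,(c/p-c)^r$ to the $r$-th absolute central moment of $F^{p,c}$. This diverges as $p\to0$ when $r>1$.
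- The atom lies below the new mean. So $F^{p,c}$ has mean absolute deviation $2(1-p)\mathbb E(X-\mu+c)_+$ and semivariance $(1-p)\mathbb E(X-\mu+c)_+^2$.
- Gini's mean difference of $F^{p,c}$ is $(1-p)^2g_1(F)+2p(1-p)\mathbb E|X-\mu+c/p|$. Since $\mathbb E|X-\mu|\le g_1(F)$, this is at most $g_1(F)+2c$, which is also its limit as $p\to0$.
- Lowering the added atom of $F^{p,0}$ cannot increase CVaR.

Passing from $F$ to $F^{p,0}$ multiplies the absolute central moments and the semivariance by $1-p$, and Gini's mean difference by at most $1-p^2$. Lotteries keep these measures finite, so they are regular.

The threshold is visible even with noiseless arms. Take $\nu(1)=\delta_{-\Delta}$ and $\nu(2)=\delta_0$, so that $\mathrm{KL}(\nu(2),G)=-\log G(\{0\})$. Under a mean absolute deviation constraint, every $G\in B_0$ satisfies $2\Delta\,G(\{0\})\le\tau$, and two-point laws show that this bound is sharp. Hence
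$$\eta(2)=\max\{0,\log(2\Delta/\tau)\},$$
and logarithmically many pulls suffice exactly when $\Delta>\tau/2$. Under a variance constraint, Cantelli's inequality and its equality case give $\eta(2)=\log(1+\Delta^2/\tau)$, which is always positive.

## 7 Concluding remarks

A risk constraint restricts the alternatives that a learner must rule out. We have determined when this restriction alone permits logarithmic regret, and found the optimal constants for the standard dispersion measures and CVaR.

We have not identified the optimal constant for $\kappa>0$ beyond CVaR. For non-regular dispersion measures, the exceptional values in Theorem 4(b) also remain open. Another direction is to treat vector-valued arms, since our concentration argument uses the order of the real line.

## A Upper bounds

Subsections A.1–A.4 prove Theorem 1 in the generality of Section 5. Subsections A.5 and A.6 prove Theorem 2 and the rest of Theorem 6. Theorem 3 is proved in A.7, and the bounds (4) in A.8.

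### A.1 Likelihood ratios over convex and unimodal functions

Let $X_i=Q(U_i)$, where $Q$ is the quantile function of $F\in\mathcal P$ and the $U_i$ are independent and uniform on $(0,1)$. Put $C_n=4\log n+6$. A function is *unimodal* if it is first nondecreasing and then nonincreasing.

**Lemma 1.** *There are random variables $Z_n$ and, for $n\ge2$, $Z_n'$ for which the following hold almost surely.*

*(i) Every convex $\phi:\mathbb R\to[0,\infty)$ with $\int\phi\,dF\le1$ satisfies $\sum_{i\le n}\log\phi(X_i)\le Z_n$.*

*(ii) Every bounded unimodal $\psi\ge0$ that is positive at $X_1,\dots,X_n$ satisfies*
$$\sum_{i\le n}\log\psi(X_i)-\max_{i\le n}\log\psi(X_i)\le Z_n'+(n-1)\log\int\psi\,dF.$$

*For $u>0$, each of $Z_n,Z_n'$ is at least $(\sqrt{C_n}+\sqrt u)^2$ with probability at most $(n+1)e^{-u}$.*

*Proof.* We use the convex minorant method of Sparre Andersen (1954) and Groeneboom and Pyke (1983).

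*Step 1: reduction to spacings.* Let $W_0,\dots,W_n$ be the lengths of the intervals into which the order statistics $U_{(1)}<\dots<U_{(n)}$ cut $(0,1)$.

In (i), we may assume that all $v_i=\phi(Q(U_{(i)}))$ are positive. The function $\phi\circ Q$ is first nonincreasing and then nondecreasing. If $j$ sample points lie in the first part, then
$$v_1\ge\dots\ge v_j,\qquad v_{j+1}\le\dots\le v_n,\qquad\sum_{i\le j}v_iW_{i-1}+\sum_{i>j}v_iW_i\le1.$$

In (ii), for $1\le i<n$ let $v_i$ be the smaller of the values of $\psi\circ Q$ at $U_{(i)}$ and $U_{(i+1)}$. These numbers form a unimodal sequence, and they are the values $\psi(X_i)$ with one largest value removed. Also $0<\sum_iv_iW_i\le\int\psi\,dF$, and we may rescale $\psi$ so that the integral is $1$.

In both cases, positive weights $v$ are attached to all but at most two spacings. They form two monotone runs and satisfy $\sum vW\le1$. There are at most $n+1$ choices for the break between the runs. Define $Z_n$ and $Z_n'$ as the respective suprema of $\sum\log v$ under these conditions.

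*Step 2: exponential representation.* In law, $W_i=E_i/S$, where $E_0,\dots,E_n$ are independent standard exponentials and $S$ is their sum. Fix the break. Let $d$ be the number of weights, and put $w=dv/S$, so that $\sum wE\le d$. Since $d\log(S/d)\le S-d$,
$$\sum\log v\le\sum_{\text{weighted}}(\log w-wE+E)+\sum_{\text{unweighted}}E.\tag{6}$$
The supremum of the right side is a sum of independent terms. At most two are standard exponentials. The other two are distributed as $A_r$ for suitable $r\le n$, where $A_0=0$ and
$$A_r=\sup_{w_1\ge\dots\ge w_r>0}\ \sum_{i=1}^r(\log w_i-w_iE_i+E_i).$$

*Step 3: exponential moments of $A_r$.* Let $\hat E_1\le\dots\le\hat E_r$ be the increments of the greatest convex minorant of the walk with increments $E_1,\dots,E_r$. Summation by parts gives $\sum w_iE_i\ge\sum w_i\hat E_i$ for nonincreasing $w$, and the two sequences have equal totals. Maximizing over each $w_i$ separately gives
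$$A_r\le\sum_i\ell(\hat E_i),\qquad\ell(x)=x-1-\log x.$$

If $\bar E$ is the average of $j$ standard exponentials, the Chernoff bound gives $\Pr(j\ell(\bar E)\ge z)\le2e^{-z}$. Hence, for $\theta\in(0,1)$,
$$\mathbb E\,e^{\theta j\ell(\bar E)}\le\gamma:=1+\frac{2\theta}{1-\theta}.$$

Almost surely, the faces of the minorant have lengths $r_1,\dots,r_l$ exactly when two conditions hold: the averages over the corresponding blocks increase, and in each block the walk stays above its chord. Exactly one cyclic shift of a block has the second property. Given the block sums, the second condition therefore has probability $\prod_i1/r_i$. When we sum over all $(r_1,\dots,r_l)$, symmetry replaces the first condition by a factor $1/l!$. Thus
$$\mathbb E\,e^{\theta A_r}\le\sum_{l\ge1}\frac{\gamma^l}{l!}\sum_{r_1+\dots+r_l=r}\prod_i\frac1{r_i}.$$
The right side is the coefficient of $x^r$ in $(1-x)^{-\gamma}$, namely
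$$\prod_{i=1}^r\Big(1+\frac{\gamma-1}i\Big)\le\exp\Big(\frac{2\theta(1+\log n)}{1-\theta}\Big).$$

*Step 4: the tail bound.* A standard exponential has $\mathbb Ee^{\theta E}\le e^{\theta/(1-\theta)}$. So the supremum in Step 2 has moment generating function at most $e^{\theta C_n/(1-\theta)}$. For $z>C_n$, Markov's inequality with $1-\theta=\sqrt{C_n/z}$ bounds its tail at $z$ by $e^{-(\sqrt z-\sqrt{C_n})^2}$. A union bound over the break completes the proof. ∎

### A.2 Empirical likelihood and the convex order

The next lemma is an elementary property of the extended convex order; compare Beiglböck and Juillet (2016). Write $|H|$ for the mass of a measure $H$.

**Lemma 2.** *Let $G\in\mathcal P$, and suppose that $\int\phi\,dH\le1$ for all convex $\phi:\mathbb R\to[0,\infty)$ with $\int\phi\,dG\le1$. Then for each $p\in(0,1)$, there is a law $G'\preceq G$ with $G'\ge(1-p)H$.*

*Proof.* By scaling, $\int\phi\,dH\le\int\phi\,dG$ for all nonnegative convex $\phi$. So $H'=(1-p)H$ has mass below $1$ and a finite first moment. Put $G'=H'+(1-|H'|)\delta_z$, with $z$ chosen so that $\mu(G')=\mu(G)$.

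Any convex function is the sum of a supporting line at $z$ and a nonnegative convex $\phi$ with $\phi(z)=0$. The line has the same integral under $G'$ and $G$, while $\int\phi\,dG'=\int\phi\,dH'\le\int\phi\,dG$. ∎

**Lemma 3.** *Let $\hat F_n$ be the empirical law of $X_1,\dots,X_n$. The following hold almost surely.*

*(a) If $Z_n<b$, then some $G\preceq F$ satisfies $n\,\mathrm{KL}(\hat F_n,G)\le b$.*

*(b) Let $n\ge2$, $\alpha\in(0,1)$ and $s=(1-\alpha)/\alpha$. Every $G\in\mathcal P$ with $n\,\mathrm{KL}(\hat F_n,G)\le b$ satisfies*
$$\inf_{G'\preceq G}D_\alpha(F,G')\le R:=\frac{b+\log(en)+Z_n'/s}{n-1}.$$

*Proof.* Both parts use the first-order optimality argument behind the reverse information projection (see Larsson et al. 2025).

(a) Let $V$ be the convex set of vectors $(\phi(X_i))_{i\le n}$, with $\phi$ as in Lemma 1(i). It contains $(1,\dots,1)$. Applying that lemma to $(1+\phi)/2$ shows that $V$ is bounded.

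Let $v^*$ maximize $\prod_iv_i$ over the closure of $V$. Optimality gives $\sum_iv_i/v_i^*\le n$ for all $v\in V$. So Lemma 2 applies to $F$ and $H=\sum_i\delta_{X_i}/(nv_i^*)$. It yields $G\preceq F$ with
$$n\,\mathrm{KL}(\hat F_n,G)\le\sum_i\log v_i^*-n\log(1-p)\le Z_n-n\log(1-p).$$
Now take $p$ small.

(b) Let $\Phi$ be the set of convex $\phi:\mathbb R\to[0,\infty]$ with $\int\phi\,dG\le1$. Each $\phi\in\Phi$ is finite at the sample points, since these are atoms of $G$. The Donsker–Varadhan inequality gives
$$\sum_i\log(\phi(X_i)+1/n)\le b+n\log(1+1/n)\le b+1.$$
The function $\psi=(\phi+1/n)^{-s}$ is unimodal and at most $n^s$. Lemma 1(ii) therefore gives
$$\int\phi^{-s}dF\ge\int\psi\,dF\ge e^{-sR}.$$

The infimum $a\in[e^{-sR},1]$ of $\int\phi^{-s}dF$ over $\Phi$ is attained. Indeed, each member of $\Phi$ is a sum of two monotone $[0,\infty]$-valued functions. By Helly's theorem, a minimizing sequence has a pointwise convergent subsequence. By Fatou's lemma, its limit $\phi_*$ belongs to $\Phi$ and is a minimizer.

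For finite $\phi\in\Phi$ and $t>0$, we have $(\phi_*+t\phi)/(1+t)\in\Phi$. Hence
$$\int\frac{\phi_*^{-s}-(\phi_*+t\phi)^{-s}}t\,dF\le a\,\frac{1-(1+t)^{-s}}t\le as.$$
Letting $t\downarrow0$ and using Fatou's lemma gives $\int\phi\,dH\le1$, where $dH=a^{-1}\phi_*^{-s-1}dF$.

Since $(s+1)(1-\alpha)=s$, we have $\int(dF)^\alpha(dH)^{1-\alpha}=a^\alpha$. So the law $G'$ from Lemma 2 satisfies
$$D_\alpha(F,G')\le-s^{-1}\log a-\log(1-p)\le R-\log(1-p).$$
Let $p\downarrow0$. ∎

### A.3 Upper bounding the expected pulls of non-optimal arms

Assume that arm 1 is optimal. Write $Z_{k,n}$ and $Z'_{k,n}$ for the variables of Lemma 1 built from the samples of arm $k$. Let $\mathcal E$ be the event that $Z_{1,n}<b(n,T)$ for all $n$. Lemma 1 gives
$$\Pr(\mathcal E^c)\le\sum_{n\ge1}\frac1{T(n+1)^2}\le\frac1T,\qquad\sum_{n\ge2}\Pr\big(Z'_{k,n}\ge b(n,1)\big)\le1.$$

On $\mathcal E$, Lemma 3(a) shows that $\mathcal U_1$ always contains some $G\preceq\nu(1)$. Hence $\hat\imath\le i^*$ in every round. Suppose that arm $k$ is played when it has $n\ge1$ samples.

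- If $\hat\imath<i^*$, then $\mathcal U_k(n)$ contains a law satisfying constraints $i^*,\dots,m$. This law is in $B_0$, because $\tau_{i^*}<v^*$.
- If $\hat\imath=i^*$, the index of arm $k$ is at most that of arm 1, which is at most $v^*$.

In either case, $\mathcal U_k(n)$ meets $B_\varepsilon$ for every $\varepsilon>0$. Moreover, $G\in B_\varepsilon$ and $G'\preceq G$ imply $G'\in B_\varepsilon$. So if $n\ge2$ and $Z'_{k,n}<b(n,1)$, Lemma 3(b) gives
$$(n-1)J_\alpha(k)\le b(n,T)+\log(en)+b(n,1)/s.\tag{7}$$

Let $n_\alpha$ be the number of $n\in\{2,\dots,T-1\}$ satisfying (7). Counting separately the first two pulls, the indices with $Z'_{k,n}\ge b(n,1)$, and the event $\mathcal E^c$, we obtain
$$\mathbb E[N_k(T)]\le n_\alpha+4.$$

For $\alpha=1/2$ and $n<T$, the right side of (7) is at most
$$(16\log T+12)+(\log T+1)+(14\log T+12)\le31\log(3T).$$
This proves the finite-time bound.

For fixed $\alpha$ and $\zeta>0$, the right side of (7) is at most $(1+\zeta)\log T+O(\log n)$. Hence $\limsup n_\alpha/\log T\le1/J_\alpha(k)$. Optimizing over $\alpha$ proves the asymptotic bound.

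### A.4 Upper bounding the probability of misidentification

On a feasible instance, $\hat\imath=0$ in every round on $\mathcal E$. The flag is thus wrong with probability at most $1/T$.

On an infeasible instance, suppose that the flag remains true. Some arm $k$ is played at least $\lceil T/K\rceil$ times. For large $T$, it follows that $\mathcal U_k(n)$ contains a feasible law at $n=\lceil T/K\rceil-1$. Lemma 3(b) with $\alpha=1/2$ then gives $Z'_{k,n}\ge(n-1)h-O(\log T)$. Lemma 1 and a union bound over $k$ give the stated exponent. ∎

### A.5 Limits of laws with bounded dispersion

The following lemma shows that any discrepancy in the mean that survives a weak limit can be reproduced by a lottery, without extra dispersion.

**Lemma 4.** *Let $G_j\in\mathcal P$ converge weakly on $[-\infty,\infty]$ to a law $G$ with $G(\mathbb R)>0$. Suppose that $\limsup\rho(G_j)\le y<\infty$. Then the means $\mu(G_j)$ are bounded, $G\in\mathcal P$, and $\rho(G)\le y$. If $\mu(G)-c$ is a limit point of the means, then $\rho(G^{p,c})\le y$ for all $p\in(0,1)$.*

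*Proof.* *Step 1: bounded means.* Since $\rho\not\equiv0$, truncation, (D3) and (D1) give a bounded centered $Y$ with $\rho(Y)>0$. By convexity, $\rho(tY)\ge t\rho(Y)$ for $t\ge1$. After rescaling, we may therefore assume that $\rho(Y)>y+1$. Say $|Y|\le M$.

Suppose that $X$ is centered and $\mathbb EX_+\ge M$. The conditional expectation of $X$ given $\mathbf 1\{X>0\}$ takes one value at least $M$ and one value at most $-M$. It dominates $Y$ in the convex order, since a convex function lies below its chords. Thus $\rho(X)>y+1$.

Consequently, $\int|x-\mu(G_j)|\,dG_j<2M$ for large $j$. Since $G(\mathbb R)>0$, some bounded interval has $G_j$-mass bounded away from zero for large $j$. Hence the means are bounded, and so are the first absolute moments. This gives $G\in\mathcal P$.

*Step 2: extracting the lottery.* Pass to a subsequence with $\mu(G_j)\to\mu(G)-c$. Take $X_j\sim G_j$ and $X\sim G$ with $X_j\to X$ almost surely. Let $A$ be an event of probability $1-p$, independent of these variables. Put $A_j=A\cap\{|X_j-X|\le1\}$ and
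$$Y_j=X_j\mathbf 1_{A_j}+\mathbb E[X_j\mid A_j^c]\,\mathbf 1_{A_j^c}.$$
By Jensen's inequality and (D4), $\rho(Y_j)\le\rho(X_j)$. Dominated convergence gives $X_j\mathbf 1_{A_j}\to X\mathbf 1_A$ in $L^1$. Therefore
$$\mathbb E[X_j\mid A_j^c]\to\frac{\mu(G)-c-(1-p)\mu(G)}p=\mu(G)-\frac cp.$$
So $Y_j$ converges in $L^1$ to a variable with law $G^{p,c}$, and (D3) gives $\rho(G^{p,c})\le y$.

*Step 3: removing the lottery.* Take a partition into $N$ equally likely events, independent of $X$. Let $X^{(i)}$ equal $\mu(G)-cN$ on the $i$-th event and $X$ elsewhere. Each $X^{(i)}$ has law $G^{1/N,c}$, and their average is $(1-1/N)X$ plus a constant. By (D1) and (D2), $\rho((1-1/N)X)\le y$. Now let $N\to\infty$ and use (D3). ∎

### A.6 Identifying the constant

We prove Theorem 2. Put $F=\nu(k)$. Let $y=\tau$ for a feasible instance and $y=g_1^*$ otherwise. This value is finite because a non-optimal arm exists.

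*Part (a).* Let $J=\sup_\alpha J_\alpha(k)$. We must show that $I(k)\le J$, and may assume that $J<\infty$. For $j\ge2$, choose $G_j\in B_{1/j}$ with $D_{1-1/j}(F,G_j)\le J+1/j$. Along a subsequence, $G_j$ converges weakly on $[-\infty,\infty]$ to some $G$.

Monotonicity in $\alpha$ and lower semicontinuity give $D_\alpha(F,G)\le J$ for all $\alpha<1$. Hence $\mathrm{KL}(F,G)\le J$, and in particular $G(\mathbb R)>0$.

If $\kappa=0$, Lemma 4 gives a $c$ such that $G^{p,c}\in B_0$ for all $p$. Then (2) gives $I(k)\le J$.

For CVaR, let $t_j$ attain the minimum in (1) for $G_j$. Then $t_j\le y+1/j$ and $G_j((t_j,\infty))\le q$. Pass to a subsequence with $t_j\to t\in[-\infty,y]$. Define
$$H=(1-p)\min(G,F/p),\qquad G_{(z)}=H+(1-|H|)\delta_z\in\mathcal P.$$
There are two cases.

- If $t$ is finite, Fatou's lemma gives
$$t+q^{-1}\int_{\mathbb R}(x-t)_+\,dG\le y.\tag{8}$$
Hence $\mathrm{CVaR}_q(G_{(z)})\le y$ for all $z\le t$.
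- If $t=-\infty$, then $G(\mathbb R)\le q$, so $|H|<q$. For $z<0$, evaluating (1) at $z$ gives
$$\mathrm{CVaR}_q(G_{(z)})\le z(1-|H|/q)+q^{-1}\int|x|\,dH,$$
which tends to $-\infty$ with $z$.

The mean of $G_{(z)}$ also tends to $-\infty$. In both cases, therefore, $G_{(z)}\in B_0$ for sufficiently negative $z$. This gives
$$I(k)\le-\log(1-p)+\int\max\Big\{\log\frac{dF}{dG},\log p\Big\}dF.$$
As $p\downarrow0$, the right side tends to $\mathrm{KL}(F,G)\le J$.

*Part (b).* Let $F\in\mathcal P$ and $y\in\mathbb R$ now be arbitrary. Suppose that $g_1(G_j)\le y$ and $D_{1/2}(F,G_j)\to0$. Then $G_j\to F$ weakly, and we claim that $g_1(F)\le y$. For $\kappa=0$, this is Lemma 4. For CVaR, $F(\mathbb R)=1>q$ excludes the case $t=-\infty$, and (8) applies.

So $g_1(F)>y$ implies $\inf\{D_{1/2}(F,G):g_1(G)\le y\}>0$. Since $\mathrm{KL}\ge D_{1/2}$, both assertions follow.

*Part (c).* Suppose that $\Delta(k)\le\lambda(F)$. By (D3), the set defining $\lambda(F)$ is closed, so it contains some $c\ge\Delta(k)$. Then $F^{p,c}\in B_0$ for all $p$, and (2) gives $I(k)=0$.

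Conversely, suppose that $I(k)=0$. For CVaR there is nothing to prove, since $\lambda(F)=\infty$. For $\kappa=0$, take $G_j\in B_0$ converging to $F$ in total variation. Lemma 4 gives $c\ge\Delta(k)$ such that every $F^{p,c}$ is feasible. Hence $\lambda(F)\ge\Delta(k)$.

*Several dispersion constraints.* The value $c$ in Lemma 4 depends only on the laws and the chosen subsequence. The same $c$ therefore serves every dispersion measure that has a finite bound in the definition of $B_0$. At least one such bound exists whenever there is a non-optimal arm. The arguments for $\kappa=0$ thus apply to all these constraints at once, which completes the proof of Theorem 6. ∎

### A.7 The safeguarded algorithm

The safeguard changes only the choice within $\hat{\mathcal K}_t$. So the arguments for the flag and for infeasible instances are unchanged.

Consider a feasible instance and fix $\varepsilon>0$. For large $T$, the clipped mean of each arm differs from its true mean by less than $\varepsilon$. By Hoeffding's inequality and a union bound over $n\le T$, the following hold in all rounds with probability at least $1-2/T$:
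$$\tilde L(1)<g_0^*+\varepsilon,\qquad\tilde L(k)\ge\mu(\nu(k))-\varepsilon-4M_T\sqrt{(\log T)/n}.$$
Here $n$ is the current number of samples of arm $k$. If $\mathcal E$ also holds, arm $k$ is played only when both $L_0(k)$ and $\tilde L(k)$ are below $g_0^*+\varepsilon$.

The condition on $L_0(k)$ implies that $\mathcal U_k(n)$ meets $B_\varepsilon$. The argument of A.3 therefore applies with $\inf_{G\in B_\varepsilon}D_\alpha(\nu(k),G)$ in place of $J_\alpha(k)$. Optimizing over $\varepsilon$ and $\alpha$, and using Theorem 2(a), gives the constant $1/I(k)$.

For a feasible suboptimal arm, take $\varepsilon=\Delta(k)/4$. The condition on $\tilde L(k)$ then forces $n\le64M_T^2\log T/\Delta^2(k)$. Every other non-optimal arm has $I(k)>0$ by Theorem 2(b). This proves the second bound of Theorem 3, and consistency follows. ∎

### A.8 Explicit bounds for the variance

Let $F$ and $G$ have variance at most $\tau$, and suppose that $d=\mu(F)-\mu(G)>0$. Let $x_0$ be the midpoint of their means. By the Cauchy–Schwarz inequality,
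$$d^2=\Big(\int(x-x_0)(dF-dG)\Big)^2\le(4\tau+d^2)\int(\sqrt{dF}-\sqrt{dG})^2.$$
Hence $1/J_{1/2}(k)\le1+4\tau/\Delta^2(k)$.

Next put $R_t=(1-t)F+tG$. Nishiyama and Sason (2020) give the identity
$$\mathrm{KL}(F,G)=\int_0^1\chi^2(F,R_t)\,\frac{dt}t.$$
Following their argument, we use
$$\chi^2(F,R_t)\ge\frac{t^2d^2}{\operatorname{Var}(R_t)}\ge\frac{t^2d^2}{\tau+t(1-t)d^2}.$$
Jensen's inequality for the density $2t$ on $(0,1)$ now gives $\mathrm{KL}(F,G)\ge d^2/(2\tau+d^2/3)$. Hence $1/I(k)\le2\tau/\Delta^2(k)+1/3$. Theorems 1 and 2 yield (4). ∎

## B Lower bounds

### B.1 Matching the upper and lower constants

We prove Theorem 4. Put $F=\nu(k)$.

*Part (a).* Choose $c>\Delta(k)$ such that every $F^{p,c}$ is feasible. These laws have mean below $g_0^*$. So (2) gives $\eta(k)=0$, and (5) applies.

*Part (b).* Let $G\in B_0$ satisfy $\mathrm{KL}(F,G)<\infty$. It suffices to find, for each $p$, a law $G'\ge(1-p)G$ that lies in some $B_\varepsilon$ with $\varepsilon<0$.

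First let $g_1=\rho$ be regular. On an infeasible instance, $\rho(G^{p,0})<g_1^*$, so we take $G'=G^{p,0}$. On a feasible instance, $\rho(G^{p,0})<\tau$. The map $c\mapsto\rho(G^{p,c})$ is finite and convex, hence continuous. We take $G'=G^{p,c}$ for a small $c>0$.

Now let $g_1=\mathrm{CVaR}_q$. On a feasible instance, take $G'=G^{p,1}$. On an infeasible instance, let $t\le g_1^*$ attain the minimum in (1) for $G$. Then $G((t,\infty))>0$, since otherwise $F\ll G$ would give $g_1(F)\le t\le g_1^*$. Evaluating (1) at $t$ shows that $G'=(1-p)G+p\delta_t$ has $g_1(G')<g_1^*$.

Finally, for any constraint and fixed $F$, the quantity $I(k)$ is a nonincreasing function of the optimal value, and $\eta(k)$ is its left limit. A monotone function has at most countably many discontinuities. ∎

### B.2 Characterizing logarithmic regret

We prove Theorem 5.

*Necessity.* Suppose that $\sup_p\rho(\delta_0^{p,c_0})<\infty$ for some $c_0>0$. For $0<c<c_0$, convexity gives
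$$g_1(\delta_0^{p,c})\le\rho(\delta_0^{p,c})\le(c/c_0)\,\rho(\delta_0^{p,c_0}).$$
So $\lambda(\delta_0)\ge c$ for some small $c>0$. Let $\nu(1)=\delta_{-c/2}$, and let every other arm have law $\delta_0$. All arms are feasible, and $\Delta(2)<\lambda(\delta_0)$. A policy with logarithmic regret is consistent, so its existence would contradict Theorem 4(a).

*Sufficiency.* Suppose that the constraint is lottery averse. By Theorem 1, it suffices to show that $J_{1/2}(k)>0$ for every non-optimal arm.

If this fails, there are $G_j\in B_{1/j}$ converging to $F=\nu(k)$ in total variation. Let $y=\tau$ for a feasible instance and $y=g_1^*$ otherwise, and put $\mu_j=\mu(G_j)$. Then
$$\rho(G_j)\le y+1/j-\kappa\mu_j.$$
Pass to a subsequence with $\mu_j\to\mu_\infty\in[-\infty,\infty]$.

Suppose that $\mu_\infty=-\infty$, and let $X_j\sim G_j$. The variables $X_j/|\mu_j|$ converge in law to $0$ and eventually have mean $-1$. By convexity, $\limsup\rho(X_j/|\mu_j|)\le\kappa$. Lemma 4 then gives $\sup_p\rho(\delta_0^{p,1})\le\kappa$, contradicting lottery aversion.

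Hence $\mu_\infty>-\infty$, and $\rho(G_j)$ is bounded. Lemma 4 shows that $\mu_\infty$ is finite. With $c=\mu(F)-\mu_\infty$, it also gives
$$\rho(F)\le y-\kappa\mu_\infty,\qquad\sup_p\rho(F^{p,c})\le y-\kappa\mu_\infty.$$
By (3) and lottery aversion, the second bound forces $c\le0$, that is, $\mu(F)\le\mu_\infty$. The first bound then gives $g_1(F)\le y$. On a feasible instance, we also have $\mu(F)\le\mu_\infty\le g_0^*$. Thus $F\in B_0$, contradicting the non-optimality of arm $k$. ∎
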